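# Prime Functions for the Sublevel-Convolution

Claude

*Autonomous unpublished manuscript*

We ask which functions cannot be written as a sublevel-convolution in a nontrivial way. To an inf-compact convex function of two variables whose domain has interior points we attach a nonnegative measure. The number of independent convex factors of the function can be read from the support of this measure and from the behaviour of the function at its minimum and at infinity. The count is exact except for a borderline growth of the areas of the sublevel sets, where it is determined to within two. In particular, if the function is polyhedral with a bounded domain and a single minimizer, it is prime if and only if its epigraph has at most one horizontal edge. For a finite supercoercive convex function on the plane, almost every linear perturbation is prime if the Hessian is singular almost everywhere, and none is prime otherwise. We also show that a generic continuous inf-compact quasiconvex function of $n\ge2$ variables has only trivial inf-compact quasiconvex factors.

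*Keywords:* indecomposable convex body, level sum, mixed area, quasiconvex function, saddle function, sublevel-convolution

*2020 Mathematics Subject Classification:* 26B25, 52A10, 52A39, 52A41, 52B10

## 1. Introduction

The aim of this paper is to find out when a function can be split with respect to the sublevel-convolution
$$(g\diamond g')(w):=\inf_x\, g(w-x)\vee g'(x).$$
This operation adds sublevel sets, and it preserves both convexity and quasiconvexity (see [11, Th. 5.8], [13], [16]). Penot and Zălinescu [10] give rules which express the subdifferentials of $g\diamond g'$ through those of its factors, and they point out that these rules are exact for convex factors. Such rules are of use for a given function only if it has factors different from itself. This converse question does not seem to have been examined.

We mainly deal with inf-compact convex functions on the plane with minimum $0$. We call such a function $f$ *prime* if each of its convex factors $g$ satisfies
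$$[g\le r]=c\,[f\le r]+x_0+rx_1\qquad(r\ge0)$$
for some $c\in[0,1]$ and $x_0,x_1\in\mathbb R^2$. More generally, the *rank* of $f$ counts its independent factors, so that prime means rank one. For instance, $|\xi|+|\eta|$ has rank two and $\xi^2+\eta^2$ has infinite rank, whereas $|\xi|+\eta^2$ turns out to be prime.

For $f$ whose domain has interior points, our main result is the formula
$$\operatorname{rk}f=\max\{1,\ N(f)+\rho_0+\rho_1\}.$$
Here $N(f)$ is the number of points in the support of an explicit measure $\mu_f$, and $\rho_0,\rho_1$ are explicit contributions of the minimum and of infinity. There is one restriction. If at one of these two ends the (rescaled) sublevel sets shrink to a point at a borderline rate, described in Definition 2.3, our upper estimate increases by one for that end.

The closest earlier results concern the Minkowski sum and the ordinary sum. Meyer [8] and Silverman [14] proved that the indecomposable compact convex sets of the plane are the points, the segments and the triangles; this corresponds to indicator functions. In $\mathbb R^3$ most convex bodies are indecomposable [12, Section 3.2], and the decomposability of a polytope is not determined by its combinatorial type [6]. For the ordinary sum, the extremal convex functions of two variables are dense [5], [3]. We know of no explicit description of all the indecomposable objects in either of the last two cases. On epigraphs, the sublevel-convolution is a partial addition [11, Section 3], or fibre combination [7], of three-dimensional convex sets, so the existence of a formula is rather unexpected.

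The measure $\mu_f$ is introduced in Section 2. Section 3 bounds the rank from above by means of Minkowski's inequality, and Section 4 constructs the required factors. In Section 5 we derive criteria in terms of edges and Hessians. The last section shows that, in any dimension $n\ge2$, a generic quasiconvex function is prime even when quasiconvex factors are allowed.

We leave open the borderline case mentioned above. We do not attempt a classification in three or more variables, since it would contain that of the indecomposable convex bodies of $\mathbb R^3$.

## 2. A measure associated to the sublevel sets

Let $\Gamma$ be the class of l.s.c. convex functions $f:\mathbb R^2\to\mathbb R\cup\{\infty\}$ with bounded sublevel sets and $\min f=0$. We say that $g\in\Gamma$ is a *factor* of $f\in\Gamma$ if $f=g\diamond g'$ for some $g'\in\Gamma$, that is, if $[f\le r]=[g\le r]+[g'\le r]$ for all $r\ge0$. Requiring equal minima is harmless, as observed in [10] before Proposition 3.23.

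Put $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $u(\theta):=(\cos\theta,\sin\theta)$. Functions on $\mathbb T$ of the form $\langle x,u\rangle$ are called linear. Recall that a continuous function $y$ on $\mathbb T$ is the support function of a compact convex set if and only if $y+y''$ is a nonnegative measure, the length measure of the set [12].

Let $h_f(r,\cdot)$ be the support function of $[f\le r]$. It is concave, nondecreasing and continuous in $r$. To bring infinity to a finite distance we set
$$s_f(t,\theta):=(1-t)\,h_f\big(t/(1-t),\theta\big),\qquad 0\le t<1 .$$
This function is concave in $t$ and extends continuously to $t=1$. At $t=0$ and $t=1$ it gives the support functions of the two *ends* of $f$,
$$K_0:=[f\le0],\qquad K_1:=\lim_{r\to\infty}r^{-1}[f\le r]\ni0 .$$
Thus $s_f$ belongs to the cone
$$\mathcal S:=\{p\in C([0,1]\times\mathbb T)\mid p+p_{\theta\theta}\ge0,\ \ p_{tt}\le0\},$$
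and $s_{g\diamond g'}=s_g+s_{g'}$. Conversely, each $p\in\mathcal S$ with $p(1,\cdot)\ge0$ is of the form $s_g$, because a concave function on $\mathbb R_+$ with nonnegative asymptotic slope is nondecreasing.

Let $\mathcal L$ be the space of *drifts* $(t,\theta)\mapsto\langle x_0+tx_1,u(\theta)\rangle$. Since $0\in K_1$, any decomposition $s_f=p+p'$ in $\mathcal S$ comes from a factorization of $f$ once opposite drifts are added to $p$ and $p'$. We therefore define
$$\mathcal D:=\operatorname{span}\{p\in\mathcal S\mid s_f-p\in\mathcal S\},\qquad \operatorname{rk}f:=\dim\mathcal D/\mathcal L .$$
From now on, up to the end of Section 5, the domain of $f$ has interior points. Then $\operatorname{rk}f\ge1$, with equality if and only if $f$ is prime.

We want to multiply the measures $p+p_{\theta\theta}$ and $-q_{tt}$. For a test function $\psi$ on $\Omega:=\,]0,1[\,\times\mathbb T$ we set
$$\langle\mu(p,q),\psi\rangle:=\iint\big[(\psi p)_t\,q_t-p_\theta\,(\psi_tq_t)_\theta-p_{t\theta}\,(\psi q_t)_\theta\big]\,dt\,d\theta .\tag{2.1}$$
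For smooth $p,q$, integration by parts gives $\mu(p,q)=-(p+p_{\theta\theta})\,q_{tt}$.

We write $p_k\rightharpoonup p$ if $p_k=p_k^+-p_k^-$ and $p=p^+-p^-$ with all terms in $\mathcal S$ and $p_k^\pm\to p^\pm$ locally uniformly in $\Omega$. Assertion (ii) below is an instance of compensated compactness [15].

**Lemma 2.1.** (i) *For $p,q\in\mathcal S$, the first derivatives are locally bounded and the mixed derivatives are in $L^2_{\rm loc}(\Omega)$. The distribution $\mu(p,q)$ is a nonnegative measure. It extends bilinearly to $\mathcal S-\mathcal S$, and it vanishes on any open set on which $p+p_{\theta\theta}=0$ or $q_{tt}=0$.*

(ii) *If $p_k\rightharpoonup p$, the first derivatives converge strongly and the mixed derivatives converge weakly in $L^2_{\rm loc}$. For $\psi\ge0$ one has*
$$\limsup_k\,\langle\mu(p_k,p_k),\psi\rangle\le\langle\mu(p,p),\psi\rangle .$$
*If moreover $q_k\rightharpoonup q$ with strong convergence of the mixed derivatives, then $\mu(p_k,q_k)\to\mu(p,q)$ and $\mu(q_k,p_k)\to\mu(q,p)$ as distributions.*

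**Proof.** (i) Concavity in $t$ and semiconvexity in $\theta$ bound the first derivatives on a compact subset of $\Omega$ in terms of $\sup|p|$ on a larger one. Mollifications of $p$ and $q$ still satisfy the two inequalities defining $\mathcal S$, so for them (2.1) is nonnegative when $\psi\ge0$. Taking $q=p$ and $\psi=\chi(t)^2$, we get
$$\iint\chi^2p_{t\theta}^2\le\iint\big[(\chi^2p)_t\,p_t-2\chi\chi'p_\theta\,p_{t\theta}\big].$$
By Young's inequality, $\|\chi p_{t\theta}\|_2$ is bounded in terms of a local supremum of $|p|$, uniformly in the mollification. Hence $p_{t\theta}\in L^2_{\rm loc}$, and one may pass to the limit in (2.1). The remaining assertions follow from the smooth case.

(ii) The derivatives of a convergent sequence of concave, or uniformly semiconvex, functions of one variable converge almost everywhere. Together with the bounds in (i), this gives the first assertion. All terms of (2.1) then pass to the limit, except possibly $-\iint\psi\,p_{t\theta}q_{t\theta}$. That term is weakly upper semicontinuous when $p=q$ and $\psi\ge0$, and it converges when one of its two factors converges strongly. $\square$

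For $p\in\mathcal S-\mathcal S$ we denote the jumps of the partial derivatives by
$$a_p(t,\theta):=p_\theta(t,\theta+)-p_\theta(t,\theta-),\qquad b_p(t,\theta):=p_t(t-,\theta)-p_t(t+,\theta).$$

**Lemma 2.2.** *The mass of $\mu(p,q)$ at a point $z\in\Omega$ is $a_p(z)\,b_q(z)$.*

**Proof.** We may suppose $p,q\in\mathcal S$. In (2.1) take the test function $\psi((\cdot-z)/\varepsilon)$, where $\psi(0)=1$. Its gradient is bounded in $L^2$ and its support shrinks to $z$. So all terms tend to $0$, except
$$-\iint\psi_{t\theta}\,p^\varepsilon_\theta\,q^\varepsilon_t,\qquad\text{where } p^\varepsilon:=\varepsilon^{-1}\big(p(z+\varepsilon\,\cdot)-p(z)\big)$$
and $q^\varepsilon$ is defined likewise. Since $p_{t\theta}\in L^2_{\rm loc}$, the Cauchy–Schwarz inequality gives $p^\varepsilon(t,\theta)-p^\varepsilon(t,0)-p^\varepsilon(0,\theta)\to0$. Hence $p^\varepsilon_\theta$ converges boundedly and almost everywhere to a function of $\theta$ alone, which is constant on each side of $0$ and has jump $a_p(z)$. In the same way $q^\varepsilon_t$ converges to a step function of $t$ with jump $-b_q(z)$. The limit of the integral is therefore $a_p(z)b_q(z)$. $\square$

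**Definition 2.3.** We set $\mu_f:=\mu(s_f,s_f)$ and we denote by $N(f)\in\{0,1,\dots,\infty\}$ the number of points of its support.

Let $\alpha(r)$ be the area of $[f\le r]$. Suppose that the end $K_0$ (resp. $K_1$) is a singleton. We call it

- *thin* if $\liminf\alpha(r)/r=0$ as $r\to0$ (resp. $r\to\infty$),
- *thick* if $1/\alpha$ is integrable near $0$ (resp. near $\infty$),
- *critical* otherwise.

The first two cases exclude each other, since $\alpha$ is nondecreasing. The *weight* $\rho_i$ of the end $K_i$ is

- $0$ for a thin or critical singleton,
- $1$ for a thick singleton or a nondegenerate segment,
- $j-2$ for a polygon with $j\ge3$ sides,
- $\infty$ in all other cases.

Finally, $\nu(f):=N(f)+\rho_0+\rho_1$, and $e(f)\in\{0,1,2\}$ is the number of critical ends.

Up to translation, the Minkowski summands of a plane compact convex set correspond to the measures which lie between $0$ and its length measure and against which $u$ integrates to $0$. Hence, when $K_i$ is not a singleton, $\rho_i$ is the dimension of the span of the support functions of its summands, modulo linear functions.

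By Lemma 2.2, an atom of $\mu_f$ corresponds to an edge of a sublevel set along which the epigraph has two distinct supporting planes. In other words, the atoms are the horizontal edges of the epigraph at positive heights.

## 3. An upper estimate of the rank

The mixed area extends to $H^1(\mathbb T)$ as
$$V(y,z):=\tfrac12\int(yz-y'z')\,d\theta .$$
This form is positive on the constants, its kernel consists of the linear functions, and it is negative definite on the higher harmonics. This yields Minkowski's inequality: if $V(y,y)>0$, then
$$V(y,y)\,V(z,z)\le V(y,z)^2,\tag{3.1}$$
with equality only if $z$ is a multiple of $y$ plus a linear function.

For functions of $(t,\theta)$ we regard $V(p,q)$ as a function of $t$, and a prime denotes $d/dt$. Let $\bar\mu(p,q)$ be the projection of $\mu(p,q)$ on $]0,1[$. Taking $\psi=\psi(t)$ in (2.1) gives
$$V(p,q_t)'=V(p_t,q_t)-\tfrac12\bar\mu(p,q).\tag{3.2}$$

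The next lemma shows that the deficit in (3.1) tends to be a convex function of the level. The use of Minkowski's inequalities to prove rigidity goes back to Blaschke and Weyl [17], and Proposition 3.2 was suggested by Dehn's theorem [4] on convex polyhedra.

**Lemma 3.1.** *Let $s\in\mathcal S$ be such that $A:=V(s,s)>0$ on $]0,1[$, and let $q\in\mathcal S-\mathcal S$. Set*
$$c:=V(q,s)/A,\qquad E:=c^2A-V(q,q),\qquad\omega:=V(s,q_t)-V(q,s_t),$$
$$\beta:=\bar\mu(q,q)-c\,\bar\mu(q,s)-c\,\bar\mu(s,q)+c^2\bar\mu(s,s).$$
*Then $E\ge0$ and, in the sense of measures,*
$$2\omega'=\bar\mu(q,s)-\bar\mu(s,q),\qquad E''\ge Ac'^2-\omega^2/A+\beta .$$

**Proof.** The first two assertions follow from (3.1) and (3.2). By Lemma 2.1, the maps $t\mapsto s(t,\cdot)$ and $t\mapsto q(t,\cdot)$ are locally of class $H^1$ with values in $H^1(\mathbb T)$. So $c$ and $E$ are locally absolutely continuous.

Put $X:=q-cs$ and $Y:=q_t-cs_t$. Then $V(X,s)=0$ and $E=-V(X,X)$, whence
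$$E'=-2V(X,Y)=-2\big[V(q,q_t)-cV(q,s_t)-cV(s,q_t)+c^2V(s,s_t)\big].$$
By (3.2) the four mixed areas have locally bounded variation. We differentiate once more, using the relation
$$Ac'=V(q,s_t)+V(s,q_t)-2cV(s,s_t),$$
and we obtain $E''=-2V(Y,Y)+2Ac'^2+\beta$. The same relation gives $2V(s,Y)=Ac'+\omega$. Hence, by (3.1),
$$2V(Y,Y)\le(Ac'+\omega)^2/(2A)\le Ac'^2+\omega^2/A.\qquad\square$$

**Proposition 3.2.** *One has $\operatorname{rk}f\le\max\{1,\nu(f)+e(f)\}$.*

**Proof.** We may suppose $\nu(f)<\infty$. Let $s:=s_f$, so that $A(t)=(1-t)^2\alpha(t/(1-t))>0$, and let $z_1,\dots,z_N$ be the points of the support of $\mu_f$. If $p,q,s-p,s-q\in\mathcal S$, then $0\le\mu(p,q)\le\mu_f$ by bilinearity. Hence $\mu(p,q)$ is carried by these points for all $p,q\in\mathcal D$.

For $q\in\mathcal D$ put $d_j(q):=(a_qb_s-a_sb_q)(z_j)$. By Lemmas 2.2 and 3.1, $\omega$ is a step function whose jumps add up to $\frac12\sum_jd_j(q)$. Consider the following linear conditions on $q$:

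(a) $d_j(q)=0$ for $j=1,\dots,N$;

(b) $\omega=0$ near $t=0$;

(c) for each end $K_i$ with interior points, $q(i,\cdot)$ is a multiple of $s(i,\cdot)$ plus a linear function.

*Step 1: these conditions imply $q\in\mathbb Rs+\mathcal L$.* By (a) and (b), $\omega=0$. By (a), the ratios $a_q/a_s$ and $b_q/b_s$ have a common value $\lambda_j$ at $z_j=(t_j,\theta_j)$. So $\beta$ consists of the nonnegative masses $(\lambda_j-c(t_j))^2\mu_f(\{z_j\})$, and $E''\ge Ac'^2$.

At an end with interior points, $E$ tends to $0$ by (c). At any other end $A$ tends to $0$. There $E=O(A)$, because the mixed area of two summands of a set lies between $0$ and the area of the set. Thus $E$ is convex and nonnegative, with zero limits at $0$ and $1$. It follows that $E=0$ and that $c$ is constant. By the equality case of (3.1),
$$X:=q-cs=\langle x(t),u(\theta)\rangle$$
for a curve $x$ whose coordinates are differences of concave functions.

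It remains to see that $x$ is affine. By (a) and Lemma 2.1(i), $\mu(s,X)=\mu(X,s)=0$. For $\psi=\psi_1(t)\psi_2(\theta)$, formula (2.1) then reads
$$0=\int\langle(\psi_1n)',x'\rangle\,dt,\qquad n(t):=\int_{\mathbb T}\psi_2\,u\;d(s+s_{\theta\theta})(t,\cdot).$$
So the measure $\langle n,x''\rangle$ vanishes. Since $A(t)>0$, the length measure at a given $t$ is not carried by two opposite directions. Hence two suitable choices of $\psi_2$ give continuous functions $n$ which are linearly independent near $t$. Therefore $x''=0$.

*Step 2: $\omega$ vanishes near a thin end, for every $q\in\mathcal D$.* It suffices to treat the case $q,s-q\in\mathcal S$. Subtracting drifts changes neither $\omega$ nor $A$, so we may assume $q\ge0$ and $s-q\ge0$. With $m(t):=\min(t,1-t)$, concavity gives $|q_t|\le q/m$ and $|s_t|\le s/m$. Integrating these inequalities against the length measures of $s$ and $q$ respectively, we get $|\omega|\le2A/m$ almost everywhere. At a thin end $\liminf A/m=0$, and $\omega$ is constant near that end.

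*Step 3: the count.* Condition (c) consists of at most $\rho_i-1$ linear equations for each end which is not a singleton. Let $\tau$ be the number of thin ends. By Step 1,
$$\operatorname{rk}f\le1+N+1+\sum_{K_i\text{ not a singleton}}(\rho_i-1)=\nu(f)+e(f)+\tau .$$
If $\tau\ge1$, Step 2 shows that (b) follows from (a), and the bound drops by one. If $\tau=2$, we also have $\sum_jd_j=0$ on $\mathcal D$. For $N\ge1$ this makes another equation redundant, while for $N=0$ the bound already equals $1$. $\square$

## 4. Construction of factors

Local perturbations of $s_f$ are not available in general, since $\mu_f$ may be carried by a nowhere dense set. We obtain factors as limits of solutions of a nonlinear discrete problem. The maximum principle in Step 2 below is a discrete relative of the one for normalized adjoint solutions of elliptic equations [2]. Step 4 is in the spirit of Minty's monotonicity method.

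**Proposition 4.1.** *One has $\operatorname{rk}f\ge\nu(f)$.*

**Proof.** Let $s:=s_f$ and suppose that $d:=\operatorname{rk}f<\nu(f)$. Choose a continuous linear map $\ell:C([0,1]\times\mathbb T)\to\mathbb R^d$ such that $\mathcal D\cap\ker\ell=\mathcal L$. Choose also a parameter space $\Xi:=\Phi\times Y_0\times Y_1$ of dimension $d+1$, as follows.

- $\Phi$ is a space of test functions on $\Omega$ such that $\varphi\mu_f\ne0$ for $\varphi\in\Phi\setminus\{0\}$. Functions with disjoint supports give any finite dimension up to $N(f)$.
- If $K_i$ is not a singleton, $Y_i$ is a subspace of the span of the support functions of its summands which contains no nonzero linear function.
- If $K_i$ is a singleton, $Y_i$ is a subspace of $\mathbb R$, equal to $\{0\}$ unless $K_i$ is thick.

We norm $\Xi$ so that each $\xi=(\varphi,y_0,y_1)$ in the unit ball has the following properties: $|\varphi|\le\frac12$; $|y_i|\le1$ if $K_i$ is a singleton; and $s(i,\cdot)\pm y_i$ are support functions otherwise.

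*Step 1: discretization.* Let $k\ge8$ be a power of $2$ and let $\delta:=2\pi/k$. Consider the nodes $(j/k,l\delta)$, which we call interior when $0<j<k$. Let $\mathcal G_k$ be the space of continuous functions which on each cell are affine in $t$ and linear in $u(\theta)$. They are determined by their nodal values $p_{j,l}$, through an interpolation with nonnegative weights. At the nodes,
$$a_p=\frac{p_{j,l+1}-2p_{j,l}\cos\delta+p_{j,l-1}}{\sin\delta},\qquad b_p=-k\,(p_{j+1,l}-2p_{j,l}+p_{j-1,l}).$$
We write $\mathsf a$ and $\mathsf b$ for these two difference operators; they commute. A function $p\in\mathcal G_k$ lies in $\mathcal S$ if and only if $\mathsf ap\ge0$ at all nodes and $\mathsf bp\ge0$ at the interior ones. In particular, the interpolation operator $\Pi_k$ maps $\mathcal S$ into itself. By Lemmas 2.1(i) and 2.2, for $p,q\in\mathcal G_k$ the measure $\mu(p,q)$ consists of the masses $\mathsf ap\cdot\mathsf bq$ at the interior nodes.

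We have $\Pi_ks\to s$ uniformly. Choose $\varepsilon_k\to0$ with $\varepsilon_k>\|\Pi_ks-s\|_\infty$ and put
$$s_k:=\Pi_k\big(s+\varepsilon_k(1+t-t^2)\big).$$
Then $s_k\ge s$, $\mathsf as_k>0$ and $\mathsf bs_k>0$.

The mixed derivatives of $s_k$ converge strongly in $L^2_{\rm loc}$. Indeed, let $J\subset\,]0,1[$ be a compact interval with dyadic endpoints. By Lemma 2.1, $s$ belongs to the Hilbert tensor product $H^1(J)\otimes H^1(\mathbb T)$. On this space $\Pi_k$ is the tensor product of two one-dimensional interpolation operators, which are uniformly bounded and converge strongly to the identity. Consequently $\mu_k:=\mu(s_k,s_k)\to\mu_f$.*Step 2: the discrete problem.* The unknowns are $\xi\in\Xi$ and the values of $q\in\mathcal G_k$ at the $G$ interior nodes. At the nodes with $t=i\in\{0,1\}$ we prescribe $q=y_i$ if $K_i$ is not a singleton, and $q=\varepsilon_ky_i$ if it is. Set
$$\lambda:=\mathsf aq/\mathsf as_k,\qquad\kappa:=\mathsf bq/\mathsf bs_k ,$$
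and consider the equations
$$\kappa=\lambda+\varphi\,(1-\lambda^2)^+\ \text{ at the interior nodes},\qquad\ell(q)=0.\tag{4.1}$$
These are $G+d$ continuous odd equations in $G+d+1$ unknowns. As $\kappa$ and $\xi$ determine $q$, the expression $\max(\frac12\|\kappa\|_\infty,\|\xi\|)$ is a norm on the unknowns. By the Borsuk–Ulam theorem, (4.1) has a solution of norm one.

We claim that $|\lambda|\le1$ and $|\kappa|\le1$. At the boundary nodes $|\lambda|\le1$, by the choice of the norm of $\Xi$. Since $|\varphi|\le\frac12$, the map $\lambda\mapsto\lambda+\varphi(1-\lambda^2)^+$ is nondecreasing, and it is the identity outside $]-1,1[$.

Suppose that $\Lambda:=\max\lambda>1$. Then $\kappa\le\Lambda$ everywhere, and $\kappa=\Lambda$ wherever $\lambda=\Lambda$. Applying $\mathsf{ba}=\mathsf{ab}$ to $\Lambda s_k-q$ gives
$$\mathsf b\big((\Lambda-\lambda)\,\mathsf as_k\big)=\mathsf a\big((\Lambda-\kappa)\,\mathsf bs_k\big).$$
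Both arrays in parentheses are nonnegative and vanish at a node where $\lambda=\Lambda$. At such a node the left side is nonpositive and the right side is nonnegative, so both vanish. Hence $\lambda=\Lambda$ at the two neighbouring nodes in the $t$-direction. Repeating the argument, we reach a boundary node, a contradiction. The lower bound is obtained by changing signs, and the claim follows.

We have thus found solutions $(q_k,\xi_k)$ of (4.1) with $\|\xi_k\|=1$ and $s_k\pm q_k\in\mathcal S$.

*Step 3: the limit.* For a function $p$ put $\tilde p:=p-(1-t)p(0,\cdot)-tp(1,\cdot)$. The concavity of $s_k\pm q_k$ gives $|\tilde q_k|\le\tilde s_k$. So the $\tilde q_k$ are uniformly bounded and uniformly small near $t=0$ and $t=1$, while the $q_k$ are locally equi-Lipschitzian in $\Omega$. Along a subsequence, $\xi_k\to\xi=(\varphi,y_0,y_1)$ with $\|\xi\|=1$, and $q_k\to q$ uniformly.

Then $s\pm q\in\mathcal S$ and $q_k\rightharpoonup q$. Thus $q\in\mathcal D\cap\ker\ell$, that is, $q$ is a drift. If $K_i$ is not a singleton, $y_i=q(i,\cdot)$ is linear and so $y_i=0$. We shall show that the other components of $\xi$ vanish too, which is a contradiction.

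*Step 4: $\varphi=0$.* We have
$$\mu(q_k,s_k)=\lambda_k\mu_k,\qquad\mu(s_k,q_k)=\kappa_k\mu_k,\qquad\mu(q_k,q_k)=\lambda_k\kappa_k\mu_k .$$
As $q$ is a drift, Lemma 2.1 shows that $\lambda_k\mu_k\to0$ and $\kappa_k\mu_k\to0$, and that $\limsup\int\psi\lambda_k\kappa_k\,d\mu_k\le0$ for every test function $\psi\ge0$. By (4.1),
$$\lambda_k\kappa_k=\lambda_k^2+\varphi_k\lambda_k-\varphi_k\lambda_k^3\ge\tfrac12\lambda_k^2+\varphi_k\lambda_k .$$
It follows that $\lambda_k^2\mu_k\to0$. Passing to the limit in $(\kappa_k-\lambda_k)\mu_k=\varphi_k(1-\lambda_k^2)\mu_k$, we obtain $\varphi\mu_f=0$. Hence $\varphi=0$.

*Step 5: $y_i=0$ at a thick end.* We treat $i=0$; the other case is symmetric. Since $dt/A=dr/\alpha$, the function $1/A$ is integrable near this end. Fix $t_0\in\,]0,\frac12[$ so small that all elements of $\Phi$ vanish for $t\le2t_0$.

Apply Lemma 3.1 to $s_k$ and $q_k$, and index the resulting quantities by $k$. For $t\le2t_0$ we have $\lambda_k=\kappa_k$, so there $\beta_k\ge0$ and $\omega_k$ is constant. Since $q$ is a drift, $\omega_k\to0$ by Lemma 2.1(ii), and also $E_k(2t_0)\to0$ and $c_k(t_0)\to0$.

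The boundary condition gives $c_k(0)\to y_0$ and $E_k(0)=0$. As $E_k$ is nonnegative and piecewise smooth on $[0,1]$, we have $E_k'(0+)\ge0$. Taylor's formula and the inequality $A_k\ge A$ now yield
$$E_k(2t_0)\ge t_0\int_0^{t_0}Ac_k'^2\,dt-2t_0\,\omega_k^2\int_0^{2t_0}\frac{dt}A .$$
Therefore
$$|c_k(t_0)-c_k(0)|^2\le\int_0^{t_0}Ac_k'^2\,dt\int_0^{t_0}\frac{dt}A\longrightarrow0,$$
and $y_0=0$. $\square$

## 5. Prime convex functions

Propositions 3.2 and 4.1 give the main result.

**Theorem 5.1.** *Let $f\in\Gamma$ have a domain with interior points. Then*
$$\max\{1,\nu(f)\}\le\operatorname{rk}f\le\max\{1,\nu(f)+e(f)\}.$$
*In particular, the rank is finite if and only if $\nu(f)$ is finite. If $f$ has no critical end, then*
$$\operatorname{rk}f=\max\{1,\ N(f)+\rho_0+\rho_1\},$$
*and $f$ is prime if and only if $N(f)+\rho_0+\rho_1\le1$.*

**Corollary 5.2.** *Let $f\in\Gamma$ be polyhedral, with a domain having interior points. Let $N$ be the number of horizontal edges of its epigraph at positive heights. Then $\operatorname{rk}f=\max\{1,N+\rho_0+\rho_1\}$, where singleton ends have weight $0$. In particular, if the domain is bounded and the minimizer is unique, $f$ is prime if and only if $N\le1$.*

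**Proof.** One has $(s_f)_{tt}=0$ away from the heights of the vertices of the epigraph. One has $s_f+(s_f)_{\theta\theta}=0$ away from the finitely many directions normal to edges of sublevel sets. So $\mu_f$ has finite support, and $N(f)=N$ by Lemma 2.2. If $K_0$ is a singleton, then $\alpha(r)=O(r^2)$ near $0$. If $K_1$ is a singleton, the domain is bounded. Hence singleton ends are thin. $\square$

We now relate $\mu_f$ to the Hessian. For a positive semidefinite matrix $H$ and a vector $w\ne0$, let
$$\sigma(H,w):=\inf\{\langle Hv,v\rangle\mid\langle w,v\rangle=1\}.$$
Suppose that between two positive levels $f$ is smooth with positive definite Hessian, and write $h:=h_f$. The point of level $r$ with outer normal $u(\theta)$ is $x=hu+h_\theta u'$, and
$$\nabla f(x)=u/h_r,\qquad dx=h_r\,(h+h_{\theta\theta})\,dr\,d\theta .$$
Differentiating in $r$ gives $\langle\nabla f,x_r\rangle=1$ and $\nabla^2f\,x_r=-(h_{rr}/h_r)\nabla f$. Hence $\sigma(\nabla^2f,\nabla f)=-h_{rr}/h_r$. The change of variable $t=r/(1+r)$ turns $\mu_f$ into $-(h+h_{\theta\theta})h_{rr}\,dr\,d\theta$. Thus, for a test function $\psi(r)$ supported between the two levels,
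$$\int\psi(r)\,d\mu_f=\int\psi(f)\,\sigma(\nabla^2f,\nabla f)\,dx .\tag{5.1}$$

For an arbitrary finite convex $f$, let $\nabla^2f$ denote the Alexandrov Hessian, which exists almost everywhere. We use Minty's parametrization of $\partial f$ (see [9], [1]). The maps $P:=(I+\partial f)^{-1}$ and $Q:=I-P$ are Lipschitzian, and $M:=\nabla P$ is almost everywhere symmetric with $0\le M\le I$. Put
$$H:=(I-M)\operatorname{adj}M=\operatorname{adj}M-(\det M)\,I .$$
Where $f$ is smooth, $H=(\det M)\,\nabla^2f\circ P$.

**Proposition 5.3.** *Let $f\in\Gamma$ be finite.*

(i) *If $\det\nabla^2f>0$ on a set of positive measure, then $N(f)=\infty$.*

(ii) *If $Q(z)$ is not in the range of $H(z)$ for almost every $z$ with $Q(z)\ne0$, then $\mu_f=0$.*

**Proof.** (i) Obtain $f_k\in\Gamma$ by mollifying $f$, adding $|x|^2/k$ and subtracting the minimum. Then $s_{f_k}\rightharpoonup s_f$, and the first and second derivatives of $f_k$ converge almost everywhere to those of $f$. For $\psi\ge0$, Lemma 2.1(ii), relation (5.1) and Fatou's lemma give
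$$\int\psi(r)\,d\mu_f\ge\int_{[\det\nabla^2f>0]}\psi(f)\,\sigma(\nabla^2f,\nabla f)\,dx .$$
The right side defines a nonzero measure in $r>0$. It has no atoms, because the level curves have zero area. So the support of $\mu_f$ is infinite.

(ii) Let $0<r_0<r_1$, and let $\psi$ be a test function on $]r_0,r_1[$ with $0\le\psi\le1$. Let $s_k$ be a mollification of $s_f$ in $(t,\theta)$, to which we add $(1+t-t^2)/k$. The mixed derivatives converge strongly, so $\mu(s_k,s_k)\to\mu_f$.

The corresponding functions $h_k(r,\theta)$ satisfy $h_k+(h_k)_{\theta\theta}>0$ and $(h_k)_{rr}<0$ near $[r_0,r_1]$. As $f$ is locally Lipschitzian, they also satisfy $(h_k)_r>0$ there for large $k$. They therefore define a closed convex function $f_k$ which is smooth between the levels $r_0$ and $r_1$, equal to $r_0$ on the smallest sublevel set and to $\infty$ outside the largest one. Formula (5.1) holds for $f_k$, with $\mu(s_k,s_k)$ on the left.

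The functions $f_k$ converge to $f$ locally uniformly on the ring $R:=[r_0<f<r_1]$. Hence the associated maps $P_k,Q_k$ converge to $P,Q$ locally uniformly on the open set $P^{-1}(R)$, on which $Q\ne0$. By the weak continuity of Jacobians, $H_k\to H$ weakly$^*$ in $L^\infty$ there. For large $k$, the points $x+\nabla f_k(x)$ with $\psi(f_k(x))\ne0$ lie in a fixed compact set $C\subset P^{-1}(R)$.

Let $v$ be a bounded measurable field on $C$ with $\langle Q,v\rangle=1$. The substitution $x=P_k(z)$ in (5.1) gives
$$\int\psi(r)\,d\mu_f\le\limsup_k\int_C\sigma(H_k,Q_k)\,dz\le\lim_k\int_C\frac{\langle H_kv,v\rangle}{\langle Q_k,v\rangle^2}\,dz=\int_C\langle Hv,v\rangle\,dz .$$
By assumption, the orthogonal projection $w$ of $Q$ on $\ker H$ is nonzero almost everywhere in $C$. Take $v=w/|w|^2$ where $|w|\ge\varepsilon$, and $v=Q/|Q|^2$ elsewhere. The last integral then tends to $0$ with $\varepsilon$. $\square$

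**Theorem 5.4.** *Let $f:\mathbb R^2\to\mathbb R$ be convex, with $f(x)/|x|\to\infty$ as $|x|\to\infty$. For $y\in\mathbb R^2$ let $f^y:=f-\langle y,\cdot\rangle+f^*(y)\in\Gamma$.*

(i) *If $\det\nabla^2f=0$ almost everywhere, then $f^y$ is prime for almost every $y$.*

(ii) *Otherwise $f^y$ has infinite rank for every $y$.*

**Proof.** Assertion (ii) follows from Proposition 5.3(i) and Theorem 5.1.

(i) Let $Z$ be the set where $0<M<I$. By the area formula, almost every $x$ equals $P(z)$ for some $z$ at which $M$ exists and is invertible, with $\nabla^2f(x)=M(z)^{-1}-I$ (see [1]). So $P(Z)$ coincides with $[\det\nabla^2f>0]$ up to a null set. By the area formula again, $Z$ is null. Since $Q=(I+\partial f^*)^{-1}$, the same argument identifies $[\det\nabla^2f^*>0]$ with $Q(Z)$ up to a null set. Hence $\det\nabla^2f^*=0$ almost everywhere.

Next, $\det H=\det M\det(I-M)=0$ almost everywhere. So for almost every $z$, the points $y$ such that $Q(z)-y$ is in the range of $H(z)$ lie on a line. The maps associated to $f^y$ are $Q(\cdot+y)-y$ and $H(\cdot+y)$. By Fubini's theorem and Proposition 5.3(ii), $\mu_{f^y}=0$ for almost every $y$.

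For almost every $y$, the finite convex function $f^*$ has a second order expansion at $y$ with a singular Hessian $B$. Then $x_0:=\nabla f^*(y)$ is the only minimizer of $f^y$. If $f^y(x)\le r$, Fenchel's inequality gives, for a unit vector $v$ and $\tau>0$,
$$\langle x-x_0,v\rangle\le r/\tau+\tfrac12\tau\langle Bv,v\rangle+o(\tau).$$
Take $\tau=L\sqrt r$ with $L$ arbitrary. We see that the width of $[f^y\le r]$ is $O(\sqrt r)$ in every direction and $o(\sqrt r)$ in a direction of $\ker B$. So $K_0$ is thin. As $K_1=\{0\}$, we get $\nu(f^y)+e(f^y)\le1$, and Theorem 5.1 applies. $\square$

**Example 5.5.** Let $f(\xi,\eta)=|\xi|+\eta^2$. For $|z_1|>1$ the range of $H(z)$ is the second axis and $Q_1(z)=\pm1$. For $|z_1|<1$ it is the first axis and $Q_2(z)=2z_2/3$. So $\mu_f=0$. The end $K_0$ is thin, since $\alpha(r)=\frac83r^{3/2}$, and $K_1$ is a segment. Hence $f$ is prime, although each of its sublevel sets at a positive level has infinitely many independent Minkowski summands.

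**Example 5.6.** If $f\in\Gamma$ is finite and has a locally Lipschitzian gradient, its rank is infinite. Indeed, the range of $\nabla f$ contains a disc, so $\det\nabla^2f>0$ on a set of positive measure.

Lipschitz continuity cannot be replaced here by Hölder continuity of any order $\gamma<1$. Let $\varphi'$ be an increasing homeomorphism of $\mathbb R$ which is locally $\gamma$-Hölderian and has zero derivative almost everywhere. By Theorem 5.4, almost every linear perturbation of the strictly convex function $\varphi(\xi)+\eta^2$ is prime.

## 6. Quasiconvex factors

The convexity of the factors was essential so far. If $f\in\Gamma$ is finite and $x(\cdot)$ is a smooth curve with compact support in $]0,\infty[$ and small derivative, the sets $\frac12[f\le r]\pm x(r)$ are the sublevel sets of two quasiconvex factors of $f$. One might therefore expect that continuous functions can always be split when quasiconvex factors are allowed. This is not the case.

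Let $\mathcal Q$ be the set of continuous quasiconvex functions $f:\mathbb R^n\to\mathbb R_+$ with $f(0)=0$ and bounded sublevel sets, endowed with the topology of locally uniform convergence. The set $[f\le j]$ is bounded if and only if $f>j$ on some sphere centred at $0$. Hence $\mathcal Q$ is a $G_\delta$ subset of a closed subset of $C(\mathbb R^n)$, and so it is a Baire space. The scheme of the next proof is the classical one for convex bodies [12, Section 3.2].

**Theorem 6.1.** *Let $n\ge2$. Every $f$ in a residual subset of $\mathcal Q$ has the following property. If $f=g\diamond g'$, where $g,g'$ are l.s.c. quasiconvex functions with bounded sublevel sets and minimum $0$, then there are $c\in[0,1]$ and $x_0\in\mathbb R^n$ such that $[g\le r]=c\,[f\le r]+x_0$ for all $r\ge0$.*

**Proof.** Call *chain* a nondecreasing family $(C_r)_{r>0}$ of compact convex sets containing $0$. Say that chains converge if they converge in the Hausdorff distance $d_H$ for almost every $r$. Convergence in $\mathcal Q$ implies convergence of the chains of sublevel sets.

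For an integer $m\ge1$, say that a chain $C$ is *$m$-split* if there are chains $G,G'$ with $C_r=G_r+G'_r$ for almost every $r$ and
$$\int_0^md_H(G_r,cC_r)\,dr\ge1/m\qquad\text{for all }c\in[0,1].$$
By the selection theorems of Blaschke and Helly, a limit of $m$-split chains is $m$-split. So the set $\mathcal F_m$ of those $f\in\mathcal Q$ whose chain is $m$-split is closed.

A function outside $\bigcup_m\mathcal F_m$ has the required property. Indeed, after opposite translations we may assume $g(0)=g'(0)=0$. By compactness there is $c$ with $[g\le r]=c[f\le r]$ for almost every $r$, hence for every $r\ge0$ by right continuity. It remains to show that $\mathcal F_m$ has empty interior.

Fix $f\in\mathcal Q$, a cube $U$ centred at $0$, and $\varepsilon>0$. Subdivide $U$ into congruent cubes, with $0$ as a vertex, on each of which $f$ oscillates by less than $\varepsilon$. We can enumerate their vertices as $p_0=0,p_1,p_2,\dots$ and choose levels $0=r_0<r_1<\cdots$ in such a way that $p_1,p_2$ are linearly independent neighbours of $0$ and
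$$f(p_j)\le r_j\le f(p_j)+2\varepsilon .$$
Let $\bar f$ be the function with sublevel sets $C_r:=\operatorname{co}\{p_j\mid r_j\le r\}$. Then $\bar f\ge f$ everywhere, and $\bar f\le f+3\varepsilon$ on $U$.

We claim that $C$ is not $m$-split. Let $C=G+G'$, and consider only levels at which this equality holds. For $r_1<r<r_2$ one has $G_r=c\,[0,p_1]$ and $G'_r=(1-c)[0,p_1]$, and $c$ does not depend on $r$ because both chains are nondecreasing.

Suppose that $G_r=cC_r$ and $G'_r=(1-c)C_r$ for $r<r_j$, where $j\ge2$. Let $r$ lie between $r_j$ and the next level, or beyond $r_j$ if it is the last one. Each vertex $v$ of $C_r$ is in a unique way the sum of a point $\pi(v)\in G_r$ and a point of $G'_r$. The set $G_r$ is the convex hull of the points $\pi(v)$, and $\pi(v)-\pi(w)$ is parallel to $v-w$ for each edge $[v,w]$ of $C_r$.

For $v\ne p_j$, uniqueness and the induction hypothesis give $\pi(v)=cv$. If $p_j$ is a vertex, then $\pi(p_j)-cp_j$ is parallel to every edge issuing from $p_j$. Since $\dim C_r\ge2$, this vector vanishes. Thus $G_r=cC_r$, and likewise $G'_r=(1-c)C_r$. The claim follows by induction.

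Finally, let $f_k:=\bar f\diamond k|\cdot|$. Its sublevel sets are $C_r+(r/k)\mathbb B$, where $\mathbb B$ is the closed unit ball. So $f_k\in\mathcal Q$, and the chain of $f_k$ converges to $C$. Hence $f_k\notin\mathcal F_m$ for large $k$. On the other hand $f\diamond k|\cdot|\le f_k\le\bar f$, and $f\diamond k|\cdot|\to f$ uniformly on $U$. Thus $|f_k-f|\le3\varepsilon$ on $U$ for large $k$. $\square$
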